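# An Exact Ceiling on Socratic Augmentation When No Source Is Worse Than Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Socratic learning lets the log-odds accuracy of each weak supervision source depend additively on $K$ binary features, and so distinguishes $2^K$ latent subsets. We determine how much this can improve the training labels over the best model with one weight per source. We assume conditionally independent sources, balanced classes on every subset, and accuracies between $1/2$ and some $p<1$ on all $2^K$ subsets. The largest possible improvement in the worst-subset error exponent is then an explicit factor that depends on $p$ but not on $K$, and one feature already attains it. The factor tends to $2$ as $p\to1/2$. In the original model with abstentions it is below $2.58$ for $p=0.99$. We also find the exact factor for categorical features and for unstructured subsets, and show that pairwise feature interactions raise it to order $K^2$.

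## 1 Introduction

Data programming [2] labels a training set by a weighted vote of noisy sources, with one weight per source. Varma et al. [1] observed that a source is often reliable on only part of the data. Their method, Socratic learning, selects $K$ binary features and lets each one shift every source's weight. They point out that a few features describe exponentially many subsets.

Their theorem concerns how the features are selected. It leaves open what the features are worth. Suppose that selection and estimation are both perfect. How much better can the labels be than those of the best fixed weighted vote?

Consider a toy example with $2n$ sources that never abstain. Half are 90% accurate on outdoor images and guess on indoor images, and the other half do the reverse. A model that knows the scene type has error about $0.6^n$. The best fixed vote has error about $0.8^n$. The feature therefore multiplies the error exponent by $\log0.6/\log0.8\approx2.29$.

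With $q$ scene types and $q$ groups of specialists, the factor is at least $q$. One might expect $K$ features to be worth a factor of $2^K$, or at least $K$. We prove that the toy example is already extremal. If all accuracies lie between 50% and 90% on all feature combinations, no additive model of non-abstaining sources has a larger asymptotic factor, whatever the number of features.

The difficulty is to find one weight vector that serves all $2^K$ subsets. Weights tuned to the hardest subset can be useless elsewhere, and averaged weights can lose an unbounded factor (Section 4). We obtain suitable weights from a fixed point that weakens the sources until every subset looks equally hard, while leaving one subset untouched.

**Summary of Contributions** All results use the model of Section 2, in which no source is worse than random.

- Theorem 1 gives the exact ceiling for the additive model. It also gives a convex program, of size polynomial in the numbers of sources and features, that finds the weights.
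- Theorem 2 gives the exact ceiling for categorical features, for features with arbitrary support, and for unstructured subsets. For interactions of fixed order $d\ge2$, it yields a ceiling of order $K^d$.
- Theorem 3 gives bounds that are free of $K$ for the overall error, under two natural feature distributions.

The comparison is always between the labels of generative models, and the baseline has the best possible weights. We do not bound the improvement over a poorly fitted baseline, or the accuracy of a downstream discriminative model.

## 2 Background

**Generative Model** An object has a feature vector $X$ in a finite set $\mathcal X$, and each value $x$ is a *subset*. Its class $Y\in\{-1,1\}$ is uniform and independent of $X$. Given $(X,Y)$, the votes $\Lambda_1,\dots,\Lambda_M$ are independent, with
$$\Pr(\Lambda_j=l\mid X=x,Y)\propto\exp\big(a_j(x)\,l\,Y\big).$$
The augmented model of [1, Section 3.3] has this conditional law, with $\mathcal X=\{-1,1\}^K$ and
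$$a(x)=\phi+\sum_{k=1}^KW_kx_k,\qquad \phi,W_k\in\mathbb R^M.\tag{1}$$

Votes lie in $\{-1,0,1\}$, as in [1], or in $\{-1,1\}$. Set $\beta=2/3$ in the first case and $\beta=1$ in the second. A signed vote $S_j=Y\Lambda_j$ with parameter $a$ has law $P_a(s)=P_0(s)e^{as-\psi(a)}$, where $P_0$ is uniform and
$$\psi(a)=\log(1-\beta+\beta\cosh a).$$
Its mean is $\psi'(a)$. We fix $A>0$ and assume throughout that
$$0\le a_j(x)\le A\quad\text{for all } j \text{ and all } x\in\mathcal X.\tag{2}$$
Equivalently, a source that votes is correct with probability between $1/2$ and $p=1/(1+e^{-2A})$. Two constants will recur:
$$\rho=\frac{\beta A^2}{\psi(A)},\qquad\lambda=\frac{\psi'(A)}{\beta A}.$$
Here $0<\lambda\le1$, and $\lambda\to1$ as $A\to0$.

**Labeling Error** A single-parameter model predicts $\operatorname{sign}(w\cdot\Lambda)$ and breaks ties at random. Let $\varepsilon(w,x)$ be its error on subset $x$. The augmented model uses the weights $a(x)$, which give the Bayes rule. The two worst-subset errors are
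$$E_{\rm SP}=\min_{w\in\mathbb R^M}\max_x\varepsilon(w,x),\qquad E_{\rm SL}=\max_x\varepsilon(a(x),x).$$

The *gain* of a class of models is the limit superior of $\log E_{\rm SL}/\log E_{\rm SP}$ as $E_{\rm SL}\to0$ within the class. The *overall gain* replaces both maxima over $x$ by expectations over $X$. For a fixed law of $X$ with full support, the two kinds of error differ by a bounded factor, so the two gains agree.

Write $\Psi(a)=\sum_j\psi(a_j)$ and $I=\min_x\Psi(a(x))$. Then $I$ is the exponent of the augmented model (Lemma 2):
$$\tfrac12e^{-I-\sqrt{\rho I}}\le E_{\rm SL}\le\tfrac12e^{-I}.\tag{3}$$
For fixed weights, put $g(w,a)=\psi(a)-\psi(a-w)$. Markov's inequality gives
$$\varepsilon(w,x)\le\mathbb E\big[e^{-w\cdot S}\mid X=x\big]=\exp\Big(-\sum_jg(w_j,a_j(x))\Big).\tag{4}$$
The function $g$ is concave in $w$. For $w\ge0$ it is nondecreasing in $a$.

## 3 The Value of Latent Subsets

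We first describe how to replace an augmented model by a single weight vector. We then state exactly how much this can cost, and turn to richer models and to overall error.

### 3.1 Algorithm

The exponent in (4) has to be large on $2^K$ subsets. Algorithm 1 bounds each source's contribution from below by an additive function of $x$. The worst subset for this bound can then be found one feature at a time.

> **Algorithm 1: Removing the features**
>
> **Input:** $\phi,W$ satisfying (2), and a tolerance $\delta>0$.
>
> 1. For $z=\pm1$, set $u_k(z)=|W_k|+zW_k+\frac1K\big(\phi-\sum_i|W_i|\big)$, with absolute values taken entrywise. Then $u_k\ge0$ and $a(x)=\sum_ku_k(x_k)$.
> 2. Round each entry of $u_k(z)$ down to a multiple of $\delta/(MK)$. Call the result $\hat u_k(z)$, and let $\hat a(x)=\sum_k\hat u_k(x_k)$.
> 3. Over $w\in[0,A]^M$ and $\ell_{jk}(z)\in[-A,A]$, maximize $\sum_k\min_z\sum_j\ell_{jk}(z)$ subject to $\sum_k\ell_{jk}(x_k)\le g(w_j,\hat a_j(x))$ for all $j$ and $x$.
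> 4. Return $w$.

Step 3 is a convex program. The rounding allows its constraints to be written compactly.

### 3.2 Additive Model: One Feature Is Extremal

**Theoretical Guarantees** For an integer $q\ge2$, define
$$C_q(A)=\frac{\psi(A)}{\max_\omega\big[\psi(A)-\psi(A-\omega)-(q-1)\psi(\omega)\big]}.\tag{5}$$
For $q=2$ the maximum is at $\omega=A/2$, so
$$C_2(A)=\frac{\psi(A)}{\psi(A)-2\psi(A/2)}.$$

**Theorem 1.** *Consider additive models (1) that satisfy (2) on all of $\{-1,1\}^K$.*

*(a) For all $M$ and $K$,*
$$E_{\rm SP}\le e^{-I/C_2(A)}.$$
*Algorithm 1 returns weights with error at most $e^{-(I-\delta)/C_2(A)}$ on every subset. Its program can be written with $O(MK+M^2K^2A/\delta)$ variables and constraints.*

*(b) For all $K,n\ge1$, some such model with $2n$ sources has $I=n\psi(A)$ and $E_{\rm SP}\ge e^{-I/C_2(A)-c\sqrt n}$, where $c$ depends only on $A$.*

*Hence the gain is exactly $C_2(A)$, both for each fixed $K\ge1$ and when $K$ is unrestricted.*

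Here is the idea of the proof, which is given in Appendix A. Assign a price to each source. For every feature, scale down the more expensive of $u_k(1)$ and $u_k(-1)$ until the two cost the same. This only weakens the sources. It also gives every subset the same total cost and leaves the cheapest subset unchanged.

Brouwer's theorem lets us choose the prices to be the slopes of linear lower bounds on $g$ for this weakened model. Equal costs then give the same guarantee on every subset. The unchanged subset ties that guarantee to $I$.

### 3.3 Incorporating Richer Subset Structure

Say that a model has *width* $q$ if $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ for finite sets $\mathcal X_k\subset\mathbb R^{q-1}$, and $a$ is affine. Model (1) has width 2.

The *specialist model* has $q$ subsets and $q$ groups of $n$ sources. Group $i$ has parameter $A$ on subset $i$ and parameter $0$ on the others. It has $I=n\psi(A)$. It also has width $q$, since the subsets can be placed at the vertices of a simplex.

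**Theorem 2.** *Let $q\ge2$.*

*(a) Every model of width $q$ that satisfies (2) has $E_{\rm SP}\le e^{-I/C_q(A)}$.*

*(b) The specialist model has $E_{\rm SP}\ge e^{-n\psi(A)/C_q(A)-c\sqrt n}$. This remains true after adding further subsets, and $Rn$ further sources whose parameter is $0$ on the original $q$ subsets. The constant $c$ depends only on $A$, $q$ and the integer $R\ge0$.*

*(c) $q\le C_q(A)\le q/\lambda^2$.*

**Corollary 1.** *Under (2), the gains are as follows.*

| Dependence of $a$ on the features | Gain |
|---|---|
| Additive in $K$ binary features, all combinations present | $C_2(A)$ |
| Additive in $K$ features with $q$ categories each, all combinations present | $C_q(A)$ |
| Additive, over the worst support $\mathcal X\subseteq\{-1,1\}^K$ | $C_{K+1}(A)$ |
| Polynomial of degree at most $d$ on $\{-1,1\}^K$, $2\le d<K$ | between $C_{q_0}(A)$ and $C_{q_1}(A)$ |
| Arbitrary on $\{-1,1\}^K$ | $C_{2^K}(A)$ |

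*Here $q_0=\binom Kd$ and $q_1=\sum_{i=0}^d\binom Ki$.*

For fixed $A$ and $d\ge2$, the gain is thus $\Theta(K^d)$, the order of the number of parameters per source. The additive model is the exception. It has $K+1$ parameters per source and a bounded gain.

### 3.4 Overall Error with Many Features

When $K$ grows, the hardest subset may be too rare to matter, so overall error needs a separate argument. Let $\bar E_{\rm SP}$ and $\bar E_{\rm SL}$ be the overall errors, and let $\bar I=-\log\mathbb Ee^{-\Psi(a(X))}$. Inequality (3) also holds for $\bar E_{\rm SL}$ and $\bar I$ (Lemma 2).

Put $D(r)=\log2+r\log r+(1-r)\log(1-r)$ and $h(s)=-\log\frac{1+e^{-s}}2$, and define
$$C_*=\sup_{s>0,\ 0<r\le1/2}\frac{h(s)}{sr^2+D(r)}.$$
We prove $2.27<C_*\le2.6$. Numerically, $C_*\approx2.273$.

**Theorem 3.** *Consider additive models (1) that satisfy (2) on $\{-1,1\}^K$, with $M$ and $K$ unrestricted.*

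*(a) Suppose $\Pr(X=x)\propto e^{\Psi(a(x))}$, which is the feature law implied by the joint model of [1]. Then $\bar E_{\rm SP}\le e^{-\bar I/C_2(A)}$, and the overall gain is exactly $C_2(A)$.*

*(b) Suppose $X$ is uniform. Then $\bar E_{\rm SP}\le e^{-\lambda^2\bar I/C_*}$, and the overall gain lies between $C_*$ and $C_*/\lambda^2$. In particular, it tends to $C_*$ as $A\to0$.*

So for weak sources and independent fair features, an unlimited supply of features raises the overall gain only from $2$ to $C_*$. The proof is in Appendix B.

## 4 Numerical Results and Examples

The table evaluates $C_2(A)$ in terms of the largest accuracy $p$. Without abstentions there is the closed form $\log b/\log\frac{1+b}2$, where $b=2\sqrt{p(1-p)}$.

| Largest accuracy $p$ | 0.6 | 0.7 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Votes in $\{-1,0,1\}$ | 2.005 | 2.022 | 2.059 | 2.145 | 2.578 |
| Votes in $\{-1,1\}$ | 2.010 | 2.045 | 2.118 | 2.289 | 3.155 |

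Every entry in the first row is below 3. At small error rates, three independent copies of each source with fixed weights therefore beat the augmented model on the original sources.

**The weights must be chosen with care.** Take $K=1$, with $n$ specialists for $x=1$ and $Rn$ specialists for $x=-1$, where $R\ge1$. Then $I=n\psi(A)$, and the averaged weights $w=\phi$ give majority vote. On $x=1$ this rule sees $n$ informative votes and $Rn$ random ones, as it does on every subset of the specialist model with $q=R+1$. By Theorem 2, its exponent is at most $I/(R+1)+O(\sqrt n)$. Augmentation can thus beat a natural baseline by any factor. By Theorem 1, reweighting alone recovers all but a factor $C_2(A)$ of that improvement.

**The sign condition cannot be dropped.** If $\phi=0$, then $a(-x)=-a(x)$, and $\varepsilon(w,x)+\varepsilon(w,-x)=1$ for every $w$. Hence $E_{\rm SP}=1/2$, while $E_{\rm SL}$ can be arbitrarily small.

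## 5 Related Work

For a single subset, the optimal weights go back to Nitzan and Paroush [3]. Error bounds appear in [4, 5, 6], and Gao, Lu and Zhou [7] identify the exact exponent. Inequalities (3) and (4) are standard estimates of this kind.

The closest work concerns crowdsourcing with several task types. Our specialist model is essentially that of Shah and Lee [8], which Kim, Lee and Chung [9] generalize. Mandal et al. [10] show that a vote whose weights ignore the task type can be suboptimal, and give a method for separating two types. To our knowledge, this literature does not determine the largest possible gap. Theorem 2 shows that specialists are exactly extremal. Theorem 1 shows that additivity removes the dependence on the number of types.

Goldenshluger, Juditsky and Nemirovski [11] build affine tests by convex optimization and prove them nearly optimal for convex hypotheses in certain observation schemes. Optimizing (4) follows their approach. Our hypotheses consist of the images of the $2^K$ vertices of a cube, and the issue is the cost of this nonconvexity.

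The proof of Theorem 3(b) borrows nonlinear randomized rounding from approximation algorithms [12]. Rounding a convex relaxation of an $\ell_2$ objective is familiar from load balancing [13]. Our lower bounds combine the usual change of measure with the fourth moment method [14].

## 6 Conclusion

For conditionally independent sources that satisfy (2) on every feature combination, additive augmentation multiplies the best single-parameter exponent by at most $C_2(A)$, and one feature attains this. Within our model, a gain that grows without bound in $K$ requires interactions or excluded feature combinations. Two constants remain undetermined: the gain for degree-$d$ interactions, and the overall gain for uniform features at fixed $A$ and unrestricted $K$.

## A Proof of Main Theorem

**Lemma 1.** *The function $\psi$ is even, $|\psi'|\le1$, and $\psi''$ is positive and nonincreasing on $[0,\infty)$, with $\psi''(0)=\beta$. For each $t\in(0,1)$, the ratio $\psi(tb)/\psi(b)$ is nondecreasing in $b>0$. For $0\le a\le A$ and $w\ge0$,*
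$$\frac{\psi(A)}{A^2}a^2\le\psi(a)\le\frac\beta2a^2,\qquad g(w,a)\ge\beta\Big(\lambda wa-\frac{w^2}2\Big).\tag{6}$$

*Proof.* Evenness is clear, and $\psi'$ and $\psi''$ are the mean and variance of a vote. For $b>0$, let $N(b)=-b\psi'''(b)/\psi''(b)$. If $\beta=1$, then $N(b)=2b\tanh b$. If $\beta=2/3$, put $\gamma=\cosh b$. Then
$$\psi'(b)=\frac{\sinh b}{\gamma+1/2},\qquad\psi''(b)=\frac{\gamma+2}{2(\gamma+1/2)^2},\qquad N(b)=\psi'(b)\cdot\frac{b(\gamma+7/2)}{\gamma+2}.$$
The logarithmic derivative of the last factor is at least $1/b-3/(2\gamma+7)$. This is positive because $2\gamma+7\ge9+b^2>3b$. So in both cases $N$ is positive and increasing.

Positivity of $N$ shows that $\psi''$ decreases. Monotonicity of $N$ gives
$$\frac{d}{db}\log\frac{\psi''(tb)}{\psi''(b)}=\frac{N(b)-N(tb)}b\ge0.$$
If $F(0)=G(0)=0$, $G'>0$ on $(0,\infty)$, and $F'/G'$ is nondecreasing, then so is $F/G$. Two applications of this monotone form of l'Hôpital's rule show that $\psi(tb)/\psi(b)$ is nondecreasing.

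The first part of (6) follows from $\psi(a)/a^2=\int_0^1(1-s)\psi''(sa)\,ds$. For the second, Taylor's theorem gives $g(w,a)\ge w\psi'(a)-\beta w^2/2$, and concavity of $\psi'$ on $[0,A]$ gives $\psi'(a)\ge\beta\lambda a$. ∎

**Lemma 2.** *For every law of $X$, $\ \frac12e^{-\bar I-\sqrt{\rho\bar I}}\le\bar E_{\rm SL}\le\frac12e^{-\bar I}$. Taking point masses gives (3).*

*Proof.* Fix $x$, and write $a=a(x)$ and $\Psi=\Psi(a)$. By the symmetry of $P_0$,
$$\varepsilon(a,x)=\tfrac12e^{-\Psi}\,\mathbb E_0e^{-|a\cdot S|},$$
where $\mathbb E_0$ refers to uniform votes. This gives the upper bound.

By (6), $\mathbb E_0|a\cdot S|\le\sqrt{\beta\|a\|_2^2}\le\sqrt{\rho\Psi}\le\eta\Psi+\rho/(4\eta)$ for every $\eta>0$. Jensen's inequality, applied first to $S$ and then to $X$, gives $\bar E_{\rm SL}\ge\frac12e^{-(1+\eta)\bar I-\rho/(4\eta)}$. Now optimize $\eta$. ∎

Fix $q$, and let $\omega=tA$ attain the maximum in (5). It satisfies
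$$\psi'(A-\omega)=(q-1)\psi'(\omega),\tag{7}$$
so $0<t\le1/2$. Put $\theta_0=\psi(tA)/\psi(A)$ and $\theta_1=\psi((1-t)A)/\psi(A)$. Then $0<\theta_0\le\theta_1<1$, and
$$1/C_q(A)=1-\theta_1-(q-1)\theta_0>0.\tag{8}$$

**Lemma 3.** *If $0<b\le A$ and $0\le a\le b$, then*
$$g(tb,a)\ge\frac{\psi(b)}b\big[(1-\theta_1+\theta_0)a-\theta_0b\big].$$

*Proof.* Let $w=tb\le b/2$ and $G(a)=g(w,a)$. Since $G''(a)=\psi''(a)-\psi''(a-w)$, the function $G$ is convex on $[0,w/2]$ and concave on $[w/2,b]$.

We first show that $G$ lies above its chord on $[0,b]$. Concavity of $\psi'$ gives
$$G(2w)-G(0)=\psi(2w)=\int_0^{2w}\psi'\le2w\psi'(w).$$
For $a\ge w$ we have $G'(a)\le G'(w)=\psi'(w)$. The slope of the chord is therefore at most $\psi'(w)=G'(0)$. On $[0,w/2]$, $G$ lies above its tangent at $0$, and hence above the chord. On $[w/2,b]$, it is concave and is at least the chord at both ends.

Lemma 1 bounds the endpoint values:
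$$G(0)=-\psi(tb)\ge-\theta_0\psi(b),\qquad G(b)=\psi(b)-\psi((1-t)b)\ge(1-\theta_1)\psi(b).$$
Interpolating between these bounds proves the lemma. ∎

The next lemma is the fixed-point step. Inequalities and minima between vectors are entrywise.

**Lemma 4.** *Let $a(x)=\sum_ku_k(x_k)\le A$ on $\mathcal X_1\times\dots\times\mathcal X_K$. Suppose that, for each $k$, the vectors $u_k(z)$, $z\in\mathcal X_k$, are strictly positive and span a space of dimension at most $q$. Then there are $B\in(0,A]^M$, $m>0$ and vectors $0\le\tilde u_k(z)\le u_k(z)$ with the following properties, where $\sigma_j=\psi(B_j)/B_j$ and $\tilde a(x)=\sum_k\tilde u_k(x_k)$:*

1. *$\tilde a(x)\le B$ and $\sigma\cdot\tilde a(x)=m$ for every $x$;*
2. *$\sigma\cdot B\le qm$;*
3. *$\tilde a(x^*)=a(x^*)$ for some $x^*$.*

*Proof.* Let $\eta>0$ be the smallest entry of any $u_k(z)$. For $B\in[\eta^2/A,A]^M$, define $\sigma$ as in the statement, and set
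$$m_k=\min_z\sigma\cdot u_k(z),\qquad\tilde u_k(z)=\frac{m_k}{\sigma\cdot u_k(z)}\,u_k(z).$$
The scaling factor lies in $[\eta/A,1]$, so every entry of $\tilde u_k(z)$ is at least $\eta^2/A$.

Let $\Pi_k$ be the convex hull of the vectors $\tilde u_k(z)$, and let $\bar u_k$ be its centroid. For a binary feature, $\bar u_k$ is just the midpoint of two vectors. The polytope $\Pi_k$ lies in the hyperplane $\sigma\cdot y=m_k$, which misses the origin. Its dimension $d_k$ is therefore one less than the dimension of the span of the $u_k(z)$. Thus $d_k\le q-1$, and $d_k$ does not depend on $B$. The generating points move continuously with $B$ and the dimension is constant, so $\bar u_k$ is continuous in $B$.

The Minkowski–Radon theorem [15] states that a convex body $\Pi$ of dimension $d\ge1$ with centroid $\bar u$ contains $\bar u-(y-\bar u)/d$ for every $y\in\Pi$. All points of $\Pi_k$ are nonnegative, so
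$$\tilde u_k(z)\le(d_k+1)\bar u_k\le q\bar u_k.$$
This is trivially true when $d_k=0$.

The map $B\mapsto\min\big(A,\ q\sum_k\bar u_k\big)$ is continuous and sends $[\eta^2/A,A]^M$ into itself. Let $B$ be a fixed point, which exists by Brouwer's theorem, and put $m=\sum_km_k$.

We have $\tilde a(x)\le a(x)\le A$ and $\tilde a(x)\le q\sum_k\bar u_k$, so $\tilde a(x)\le B$. Also $\sigma\cdot\tilde a(x)=m$, and $\sigma\cdot B\le q\sum_k\sigma\cdot\bar u_k=qm$. Finally, choose each $x_k^*$ to attain $m_k$. ∎

**Lemma 5.** *Let $P$ and $Q$ be laws with full support on the outcomes of a fixed block of signed votes. There is a constant $c=c(P,Q)$ with the following property. If $S$ consists of $n\ge1$ independent blocks and $w$ is any weight vector with $\mathbb E_{Q^n}[w\cdot S]\le0$, then*
$$\tfrac12P^n(w\cdot S\le0)\ge\exp\big(-n\,\mathrm{KL}(Q\|P)-c\sqrt n\big).$$

*Proof.* Under $Q^n$, write $Z=w\cdot S-\mathbb E[w\cdot S]=\sum_iZ_i$ as a sum of independent centered block terms. If $\pi$ is the smallest atom of $Q$, then $\mathbb EZ_i^4\le(\mathbb EZ_i^2)^2/\pi$. Hence $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$, with $\kappa=3+1/\pi$. The Hölder and Cauchy–Schwarz inequalities give
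$$\kappa^{-1/2}\|Z\|_2\le\mathbb E|Z|=2\,\mathbb E\max(-Z,0)\le2\|Z\|_2\sqrt{Q^n(Z\le0)}.$$
So $Q^n(w\cdot S\le0)\ge1/(4\kappa)$, and this also holds if $Z\equiv0$.

By Chebyshev's inequality, for a suitable $c'$ we have $\log(dQ^n/dP^n)\le n\,\mathrm{KL}(Q\|P)+c'\sqrt n$ outside an event of $Q^n$-probability $1/(8\kappa)$. Changing measure on the intersection of the two good events proves the lemma. ∎

We prove Theorem 2 first, and then obtain Theorem 1 from the case $q=2$.

**Proof of Theorem 2(a).** Write $a(x)=\phi+\sum_kv_k(x_k)$ with each $v_k$ linear, and set
$$u_{kj}(z)=v_{kj}(z)-\min_{z'}v_{kj}(z')+\tfrac1K\min_xa_j(x).$$
These numbers are nonnegative by (2). Because $\mathcal X$ is a product, $a(x)=\sum_ku_k(x_k)$. Each $u_k$ is affine on $\mathbb R^{q-1}$, so its values span a space of dimension at most $q$.

We show that there are $w\in[0,A]^M$ and $\ell_{jk}(z)\in[-A,A]$ such that, for all $j$ and $x$,
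$$\sum_k\ell_{jk}(x_k)\le g(w_j,a_j(x)),\qquad\sum_{i,k}\ell_{ik}(x_k)\ge\frac I{C_q(A)}.\tag{9}$$
Together with (4), this proves the claim.

We may assume that all entries of the $u_k$ are positive. Otherwise, replace $u_k$ by $(1-\eta)u_k+\eta A/K$, which preserves the hypotheses, and let $\eta\to0$. The solutions $(w,\ell)$ lie in a compact set, and (9) passes to the limit.

Apply Lemma 4, and set
$$w_j=tB_j,\qquad\ell_{jk}(z)=\sigma_j\big[(1-\theta_1+\theta_0)\tilde u_{kj}(z)-\theta_0B_j/K\big].$$
These lie in the required ranges, since $\sigma_j\le1$. By Lemma 3 and the monotonicity of $g$,
$$\sum_k\ell_{jk}(x_k)\le g(w_j,\tilde a_j(x))\le g(w_j,a_j(x)).$$
Properties 1 and 2, together with (8), give
$$\sum_{j,k}\ell_{jk}(x_k)=(1-\theta_1+\theta_0)m-\theta_0\,\sigma\cdot B\ge\frac m{C_q(A)}.$$
Finally, $a(x^*)=\tilde a(x^*)\le B$. Convexity of $\psi$ gives $\psi(a_j(x^*))\le\sigma_ja_j(x^*)$, so
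$$I\le\Psi(a(x^*))\le\sigma\cdot a(x^*)=m.$$
This proves (9). ∎

**Proof of Theorem 2(b).** Divide the sources into $n$ blocks, each holding one source from every group and $R$ of the extra sources. Let $P^{(i)}$ be the law of a block on subset $i$. Let $Q^{(i)}$ give parameter $A-\omega$ to the source from group $i$, parameter $-\omega$ to the sources from the other groups, and parameter $0$ to the extra sources.

By (7), the mean vectors of $Q^{(1)},\dots,Q^{(q)}$ sum to zero. So for every $w$ there is an $i$ such that $w\cdot S$ has nonpositive mean under $(Q^{(i)})^n$. A direct calculation gives
$$\mathrm{KL}(P_{a-\omega}\|P_a)=g(\omega,a)-\omega\psi'(a-\omega).\tag{10}$$
When we sum over a block, the terms containing $\psi'$ cancel by (7). Thus
$$\mathrm{KL}(Q^{(i)}\|P^{(i)})=g(\omega,A)+(q-1)g(\omega,0)=\psi(A)/C_q(A).$$
Lemma 5 now gives the stated lower bound for the error of $w$ on subset $i$. ∎

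**Proof of Theorem 2(c).** By (6), $\theta_0\ge t^2$ and $\theta_1\ge(1-t)^2$. So (8) gives $1/C_q(A)\le2t-qt^2\le1/q$. Also by (6), the denominator in (5) is at least
$$\max_{w\ge0}\beta(\lambda wA-qw^2/2)=\frac{\beta\lambda^2A^2}{2q}\ge\frac{\lambda^2\psi(A)}q.$$
This gives $C_q(A)\le q/\lambda^2$. ∎

**Proof of Theorem 1.** The first inequality in (a) is Theorem 2(a) with $q=2$. Part (b) is Theorem 2(b), with two groups whose parameters are $A(1\pm x_1)/2$. The value of the gain follows from (3).

In Algorithm 1, rounding lowers each $a_j(x)$ by at most $\delta/M$. Since $\psi$ is 1-Lipschitz, it lowers $I$ by at most $\delta$. Applying (9) to $\hat a$ shows that the program has value at least $(I-\delta)/C_2(A)$. Since $\hat a\le a$, the error bound follows from (4).

It remains to write the constraints compactly. For each $j$ and $k$, the partial sum $\sum_{i\le k}\hat u_{ij}(x_i)$ takes at most $1+MKA/\delta$ values. Introduce a variable $y_{jk}(s)$ for each such value $s$, and impose
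$$y_{j0}(0)=0,\qquad y_{jk}\big(s+\hat u_{kj}(z)\big)\ge y_{j,k-1}(s)+\ell_{jk}(z),\qquad y_{jK}(s)\le g(w_j,s).$$
Chaining these inequalities along $x$ gives the constraints of Step 3. Conversely, if those constraints hold, take $y_{jk}(s)$ to be the largest value of $\sum_{i\le k}\ell_{ji}(x_i)$ over prefixes with partial sum $s$. The two programs are therefore equivalent, and the new one has the stated size. ∎

## B Additional Proofs

**Proof of Corollary 1.** The five classes have widths $2$, $q$, $K+1$, $q_1$ and $2^K$. For the second row, encode each feature by the vertices of a simplex. For the last three rows, use a single factor containing, respectively, the vectors $x$, their vectors of nonconstant monomials of degree at most $d$, or the vertices of a simplex. Theorem 2(a) and (3) give the upper bounds.

The specialist model gives the lower bound in every row but the fourth. In the third row, place it on $K+1$ affinely independent points of the cube.

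For the fourth row, put $z_k=(1+x_k)/2$. For each $d$-element set $T$ of features, take $n$ sources with parameter $A\prod_{k\in T}z_k$. Add $Rn$ sources with parameter $A(\sum_kz_k-d)^2/K^2$, where $R\,\psi(A/K^2)\ge\psi(A)$. On the $q_0$ subsets with $\sum_kz_k=d$, this is the specialist model, and the added sources have parameter $0$. On every other subset, the added sources contribute at least $n\psi(A)$ to $\Psi$. So $I=n\psi(A)$, and Theorem 2(b) applies. ∎

**Proof of Theorem 3(a).** Let $\mathbb E_U$ denote the uniform average over $x$, and let $Z=\mathbb E_Ue^{\Psi(a(x))}$. Then $e^{-\bar I}=1/Z$. Taking $w=\phi$ in (4) gives
$$\bar E_{\rm SP}\le Z^{-1}\,\mathbb E_Ue^{\Psi(a(x)-\phi)}.$$
Put $\theta=\psi(A/2)/\psi(A)\le1/2$. By (1) and (2),
$$2|a_j(x)-\phi_j|=|a_j(x)-a_j(-x)|\le\max\big(a_j(x),a_j(-x)\big)\le A.$$
Lemma 1 then gives $\Psi(a(x)-\phi)\le\theta\Psi(a(x))+\theta\Psi(a(-x))$. By Hölder's inequality,
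$$\bar E_{\rm SP}\le Z^{2\theta-1}=e^{-\bar I/C_2(A)}.$$
In the example of Theorem 1(b), $\Psi(a(x))$ is constant, so $X$ is uniform. Only $x_1$ affects the votes, so $\bar E_{\rm SP}\ge E_{\rm SP}/2$. This gives the matching lower bound. ∎

**Bounds on $C_*$.** Taking $s=1.2$ and $r=0.318$ gives $C_*>2.27$. For the upper bound, we use
$$h(s)=\min_{f\in[0,1]}\,[sf+D(f)],\qquad\tfrac12(1-2r)^2\le D(r)\le(\log2)(1-2r)^2.$$
Given $r\le1/2$, let $f=\min(2.6r^2,1/2)$. Then $0\le1-2f\le1.36(1-2r)$, because $5.2r^2-2.72r+0.36$ has no real root. Hence $D(f)\le2.6D(r)$, and so $h(s)\le2.6\,(sr^2+D(r))$.

**Proof of Theorem 3(b).** *Upper bound.* Take $u_k$ as in Algorithm 1. For $r\in[0,1]^K$, put
$$v(r)=\sum_k\big[r_ku_k(1)+(1-r_k)u_k(-1)\big],\qquad F(r)=\frac\beta2\|v(r)\|_2^2+\sum_kD(r_k).$$
Let $r$ minimize $F$, and write $v=v(r)\ge0$. The minimizer is interior, because $D'$ is unbounded at $0$ and $1$. By the first-order conditions, $r$ also minimizes the convex function $r'\mapsto\beta\,v\cdot v(r')+\sum_kD(r_k')$. Minimizing this function one coordinate at a time gives the value $-\log\mathbb Ee^{-\beta v\cdot a(X)}$. Therefore
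$$\mathbb E\exp\big(-\beta[v\cdot a(X)-\|v\|_2^2/2]\big)=e^{-F(r)}.$$
Take $w=\lambda v$. Inequalities (4) and (6), followed by Jensen's inequality for the power $\lambda^2\le1$, give $\bar E_{\rm SP}\le e^{-\lambda^2F(r)}$.

It remains to show that $\bar I\le C_*F(r)$. Relabel the feature values so that every $r_k\le1/2$, and put $f_k=\min(C_*r_k^2,1/2)$. We claim that
$$f_k\le C_*r_k^2,\qquad1-f_k\le C_*(1-r_k)^2,\qquad D(f_k)\le C_*D(r_k).$$
The first inequality is immediate. The second follows from $1-f_k\le1-2r_k^2\le2(1-r_k)^2$. The third is trivial if $f_k=1/2$. Otherwise, take $s=-D'(f_k)>0$. Then
$$sf_k+D(f_k)=h(s)\le C_*\big(sr_k^2+D(r_k)\big),$$
and the terms in $s$ cancel.

Let $X'$ have independent coordinates with $\Pr(X_k'=1)=f_k$. Minkowski's inequality gives
$$\|a_j(X')\|_{L^2}\le\sum_k\Big[\sqrt{f_k}\,u_{kj}(1)+\sqrt{1-f_k}\,u_{kj}(-1)\Big]\le\sqrt{C_*}\,v_j.$$
By the Gibbs variational inequality and (6),
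$$\bar I\le\mathbb E\Psi(a(X'))+\sum_kD(f_k)\le C_*F(r).$$

*Lower bound.* Fix $s>0$ and $r\in(0,1/2]$. For large $n$, choose $\alpha\in(0,A]$ with $n\psi(\alpha)=s$. Give each feature its own block of $n$ sources, with parameter $\alpha(1+x_k)/2$. The $K$ blocks of signed votes are independent with a common law $P$, and $\bar I=Kh(s)$.

Choose $\xi\in(0,\alpha)$ with $r\psi'(\alpha-\xi)=(1-r)\psi'(\xi)$. Let $Q$ be the law of a block when its feature equals $1$ with probability $r$ and all its parameters are lowered by $\xi$. Every signed vote has mean zero under $Q$. By the chain rule for relative entropy and (10),
$$\mathrm{KL}(Q\|P)\le D(r)+n\big[r\,g(\xi,\alpha)+(1-r)g(\xi,0)\big].$$
As $n\to\infty$, we have $\alpha\to0$ and $\xi/\alpha\to r$. The right side therefore tends to
$$D(r)+s\big[r(1-(1-r)^2)-(1-r)r^2\big]=D(r)+sr^2.$$

Lemma 5 applies to every $w$, with $K$ blocks. Let $K\to\infty$ and then $n\to\infty$. By Lemma 2, the overall gain is at least $h(s)/(sr^2+D(r))$. Taking the supremum over $s$ and $r$ completes the proof. ∎
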